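# Lossless Relaxation of Symmetry in Incidence Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

An incidence network may treat the rows and columns of a sparse matrix as independently exchangeable, which leaves four parameters per layer. We ask when a stack of such layers still expresses every linear map equivariant to the automorphism group of the matrix. For connected matrices with at least two entries in each row and column, we give the complete list and the exact depth. Apart from cycles, either eleven layers suffice or no number does. The answer follows from a converse to the irreducibility of the Steinberg representation: we classify all connected graphs of minimum degree at least three whose automorphism group is irreducible on the complex cycle space. In higher order, we treat flags of convex polytopes and dense incidence tensors.

## 1 Introduction

The more symmetry a layer is required to respect, the fewer linear maps it can express. Albooyeh et al. (2020) consider three nested groups for data on an incidence tensor. The smallest is the automorphism group of the object. The next permutes all nodes, and the largest permutes each dimension of the tensor independently. With a sparsity mask, the largest group gives a *relaxed* layer that is cheap and can be shared across objects.

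Depth can recover some of what this relaxation gives up. Albooyeh et al. show that, on a complete undirected graph, two relaxed layers span all permutation-equivariant node and edge features. They propose the same relaxation for other tensors. We ask for which objects depth recovers *every* automorphism-equivariant linear map, and we call these objects *lossless*.

The obstacle is the space of features that pool to zero along every row and column. Any stack of relaxed linear layers multiplies all such features by one scalar. They form the cycle space of a bipartite graph, so losslessness forces that cycle space to be an irreducible representation.

We determine when a cycle space is irreducible, without assuming regularity or transitivity. The proof encodes the metric of the graph in integer-valued invariant bilinear forms. Irreducibility makes these forms proportional, so every failure of a path to be shortest comes from a shortest cycle. Integrality then makes the group almost transitive on rooted, oriented shortest cycles. Together, these facts force a Moore geometry or a generalized polygon.

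## 2 Related Works

**Equivariant Deep Learning.** The relaxed layer and its masked form are due to Hartford et al. (2018). Maron et al. (2019) describe the layers equivariant to node permutations, and Pearce-Crump & Knottenbelt (2023) study those equivariant to the automorphisms of a given graph. Work such as Eitan et al. (2025) asks which complexes a network can tell apart. We instead fix the object and ask which linear maps are available on it.

**Flag Algebras and Homology.** For a finite group of Lie type, adjacency operators on flags generate all equivariant maps (Iwahori, 1964), and the top homology of the building is the irreducible Steinberg representation (Steinberg, 1957; Solomon, 1969). Guillot (2019) studies the same operator algebra for edge-coloured graphs, including buildings and affine planes. The examples in our lists are classical, and our contribution is that there are no others.

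The closest converse we know is due to Zieschang (1995), who ties association schemes with algebra generated by two such operators to generalized polygons and Moore geometries. This is close to the structural part of Theorem 3.3, once transitivity is known. Daneshkhah & Devillers (2011) obtain essentially the graphs in its node-edge part by assuming local distance-transitivity of the subdivision. Theorem 3.2 assumes only that one representation is irreducible. This is strictly weaker than losslessness, as affine spaces show. Faithfulness of the same representation is treated by Estélyi et al. (2021).

## 3 Graphs and Incidence Matrices

All objects are finite, and graphs are simple unless stated otherwise.

### 3.1 Relaxed Layers

A *pattern* $T\subseteq V_1\times\dots\times V_D$ is the set of non-zero positions, or *entries*, of an incidence tensor. Features are vectors in $\mathbb R^T$. The group $\mathrm{Aut}(T)$ consists of the tuples of permutations of $V_1,\dots,V_D$ that preserve $T$.

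For $S\subseteq[D]$, pooling over the dimensions in $S$, broadcasting back and masking gives

$$(P_Sx)(t)=\sum_{t'\in T:\ t'_d=t_d\ \forall d\notin S}x(t').$$

A relaxed layer is a linear combination of these operators, which include $P_\emptyset=I$. With unrestricted hidden channels, $L$ linear layers compute exactly the span $\mathcal A_L$ of the products of $L$ operators $P_S$. Put $\mathcal A=\bigcup_L\mathcal A_L$. It is contained in the algebra $\mathcal E$ of all $\mathrm{Aut}(T)$-equivariant linear maps on $\mathbb R^T$.

**Definition 1.** $T$ is *lossless* if $\mathcal A=\mathcal E$. Its *depth* is then the least $L$ with $\mathcal A_L=\mathcal E$.

For matrices, write $P$, $Q$ and $J$ for pooling within a row, within a column, and over all entries.

**Example 1 (Graphs).** The entries of a node-edge matrix are the directed edges, and $R=Q-I$ reverses them. After masking, the seven operations equivariant to node permutations are $I,R,P,PR,RP,RPR,J$. These also generate $\mathcal A$, so the two relaxations of Albooyeh et al. are lossless for the same graphs.

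### 3.2 Irreducible Cycle Spaces

Let $Z$ be the common kernel of the operators $P_S\ne I$. Every element of $\mathcal A$ acts on $Z$ as a scalar.

**Lemma 3.1.** *Let $G\le\mathrm{Aut}(T)$ and $Z\neq0$. Suppose every $G$-equivariant linear map on $\mathbb R^T$ acts on $Z$ as a scalar. Then $G$ is irreducible on $Z\otimes\mathbb C$, and the entries at which $Z$ does not vanish identically form one orbit.*

The *Levi graph* of a matrix pattern has the rows and columns as vertices and the entries as edges. For a point-line geometry, the rows are points and the columns are lines. When all degrees are at least two, orienting edges from rows to columns identifies $Z$ with the real cycle space of this graph.

A *generalized $r$-gon* is a bipartite graph of diameter $r$ and girth $2r$. It is *thick* if all degrees are at least three. By *Moufang polygons* we mean the thick ones with $r\geq3$ that come from groups of Lie type of rank two. They have $r\in\{3,4,6,8\}$, and for $r=3$ they are the planes $\mathrm{PG}(2,q)$.

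> **Theorem 3.2.** Let $\Gamma$ be a connected graph of minimum degree at least three. Then $\mathrm{Aut}(\Gamma)$ is irreducible on $H_1(\Gamma;\mathbb C)$ if and only if $\Gamma$ is one of:
>
> 1. $K_N$ with $N\ge4$, or $K_{M,N}$ with $M,N\ge3$;
> 2. the Petersen or Hoffman–Singleton graph;
> 3. the Levi graph of a Moufang polygon;
> 4. the Levi graph of the points and lines of $\mathrm{PG}(d,q)$ with $d\ge3$, or of $\mathrm{AG}(d,q)$ with $d\ge2$ and $q\ge3$.

All proofs are in Appendix B. The reduction to Moore geometries and generalized polygons is elementary. The final identification uses the published results stated in Appendix A, some of which depend on the classification of finite simple groups.

### 3.3 Lossless Matrices

> **Theorem 3.3.** Let $T$ be a matrix pattern with connected Levi graph and at least two entries in each row and column. Then $T$ is lossless if and only if it or its transpose appears in the table below, which also gives $\dim\mathcal E$ and the depth.

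| Pattern | $\dim\mathcal E$ | Depth |
|---|---|---|
| Full matrix | $4$ | $1$ |
| Point-line: Moufang $r$-gon | $2r$ | $r-1$ |
| Point-line: $\mathrm{PG}(d,q)$, $d\ge3$, or $\mathrm{AG}(2,q)$, $q\ge3$ | $7$ | $3$ |
| Node-edge: cycle $C_N$, $N\ge3$ | $2N$ | $N-1$ |
| Node-edge: $K_N$, $N\ge4$ | $7$ | $3$ |
| Node-edge: $K_{N,N}$, $N\ge3$ | $8$ | $3$ |
| Node-edge: Petersen or Hoffman–Singleton graph | $11$ | $5$ |
| Node-edge: Levi graph of a self-dual Moufang $r$-gon, $r\in\{3,4,6\}$ | $4r$ | $2r-1$ |

Outside the cycles, the largest depth is eleven, attained by the self-dual hexagons. The depth three for $K_N$ is consistent with the two layers of Albooyeh et al., because we allow different features on the two directions of an edge.

**Example 2 (Affine spaces).** For $\mathrm{AG}(d,q)$ with $d,q\ge3$, the cycle space is irreducible, but $\dim\mathcal A=7$ and $\dim\mathcal E=8$. No stack can weight parallel lines differently from skew lines.

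## 4 Higher Order Geometric Structures

### 4.1 Polytopes

The *flag pattern* of a convex $D$-polytope consists of its chains of faces of dimensions $0,\dots,D-1$. Lemma 3.1 settles this case directly.

> **Proposition 4.1.** The flag pattern of a convex polytope is lossless if and only if the polytope is combinatorially regular, that is, flag-transitive.

**Example 3.** The node-edge-face tensor of the cube is lossless, while its node-edge matrix is not.

### 4.2 Dense Incidence Tensors

Fix non-empty undirected faces $A_1,\dots,A_D$ with union $[m]$, and let $N>2m$. The corresponding *dense pattern* is

$$T=\{(\pi A_1,\dots,\pi A_D):\pi\in S_N\}.$$

The *signature* of $i\in[m]$ is $\sigma(i)=\{d:i\in A_d\}$. An extra symbol $0$, with $\sigma(0)=\emptyset$, stands for the unused nodes. Call a pair $\{i,j\}\subseteq\{0,\dots,m\}$ *exchangeable* if, for some $S\subseteq[D]$, it is the only pair with $\sigma(i)\setminus S=\sigma(j)\setminus S$.

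> **Theorem 4.2.** On a dense pattern, $\mathcal A$ contains every $S_N$-equivariant linear map if and only if:
>
> 1. the signatures are distinct;
> 2. the exchangeable pairs inside $[m]$ form a connected graph on $[m]$; and
> 3. some pair $\{0,i\}$ is exchangeable.

**Example 4.** A chain $A_1\subsetneq\dots\subsetneq A_D$ qualifies exactly when $|A_d|=d$ for all $d$. Thus node-edge-triangle tensors qualify, while node-triangle and edge-triangle matrices do not. The matrix of adjacent edges, with $A_1=\{1,2\}$ and $A_2=\{2,3\}$, has distinct signatures but no exchangeable pair.

## 5 Conclusion and Future Work

For incidence matrices, depth undoes the relaxation of symmetry only on a short list of classical geometries. Except for affine spaces, irreducibility of the cycle space already singles out this list among Levi graphs of minimum degree at least three. For dense tensors, a test on signatures decides whether relaxed layers can replace permutation-equivariant ones.

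These results concern exact representation by linear stacks, and we make no claim about approximation by non-linear networks. We leave open matrices with a single entry in some row or column, and general sparse tensors of order three or more.

## A Results Used from the Literature

A *$j$-arc* is a walk of length $j$ that never immediately reverses an edge. An *extension* is a $(j+1)$-arc obtained by appending a vertex. Deleting the first vertex of an extension gives a *successor*.

A *Moore geometry of diameter $k$* is a point-line geometry whose Levi graph has girth $4k+2$, has constant degree at least two on each side, and joins any two points by a path of length at most $2k$. For $k=1$, any two points lie on a unique line. A regular graph of diameter $k$ and girth $2k+1$ is a Moore geometry with its edges as lines.

**(A1)** In a connected graph of minimum degree at least three, every $j$-arc can be reached from every other by taking successors (Godsil & Royle, 2001, §4.2).

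**(A2)** A Moore geometry that is not an ordinary polygon has diameter at most two. This combines work of Bannai, Ito, Damerell, Georgiacodis and Fuglister (Brouwer et al., 1989, §§6.7–6.8).

**(A3)** Suppose a Moore geometry of diameter two has a group transitive on ordered collinear pairs and on ordered non-collinear pairs of distinct points. Then it is the pentagon, the Petersen graph or the Hoffman–Singleton graph (Kantor, 1977; see also Brouwer & Van Maldeghem, 2022, Ch. 11). The last two graphs are 3-arc-transitive. The Hoffman–Singleton graph has 50 vertices and vertex stabilizer $S_7$, acting faithfully on the seven neighbours (Brouwer et al., 1989).

**(A4)** Suppose a Moore geometry of diameter one, with lines of size at least three, has a group transitive on ordered non-collinear triples. Then it is $\mathrm{PG}(d,q)$, $\mathrm{AG}(d,q)$ or the Hermitian unital on 65 points (Kantor, 1985). This unital has 208 lines of size five. Its automorphism group is $\mathrm{P\Gamma U}(3,4)$, of order $249600$ (O'Nan, 1972).

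**(A5)** A thick generalized $r$-gon with $r\ge3$, whose side-preserving group is distance-transitive on both points and lines, is Moufang (Buekenhout & Van Maldeghem, 1994). The group of a Moufang $r$-gon is transitive on the $(r+1)$-arcs starting in either given side. Self-dual ones exist only for $r\in\{3,4,6\}$ (Van Maldeghem, 1998).

**(A6)** The Specht module $S^\lambda$ occurs in the Young permutation module $M^\mu$ exactly when $\lambda$ dominates $\mu$. In particular, $\lambda$ then has no more parts than $\mu$. Under $S_N\times S_m$, we have $M^{(N-m,1^m)}\cong\bigoplus_{\lambda}S^\lambda\otimes S^{\lambda/(N-m)}$ (James & Kerber, 1981).

## B Proofs

### B.1 Proof of Lemma 3.1

An equivariant endomorphism of $Z$ extends by zero on $Z^\perp$, so it is a scalar. The commutant of $G$ on $Z\otimes\mathbb C$ is therefore one-dimensional, which gives irreducibility.

The coordinate projections onto the orbits are equivariant idempotents with sum $I$. Each acts on $Z$ as $0$ or $1$, so exactly one acts as $1$. The support of $Z$ is non-empty, invariant and contained in this orbit, so it is the whole orbit. ∎

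### B.2 Proof of Theorem 3.2: Necessity

Let $G=\mathrm{Aut}(\Gamma)$ be irreducible on $H_1(\Gamma;\mathbb C)$. Let $g$ be the girth and $r=\lfloor g/2\rfloor$. A *girth cycle* is a cycle of length $g$. Call an arc *live* if it runs along a girth cycle, and *saturated* if all its extensions are live. Arcs of length at most $r$ are geodesics, and those of length less than $g/2$ are the unique geodesics between their ends.

**Step 1: Invariant forms.** View the real cycle space as the antisymmetric functions on directed edges with zero outflow at each vertex. Identify an oriented cycle $C$ with its signed indicator. Normalize the standard inner product so that $\langle C,C\rangle=|C|$.

By Schur's lemma, every invariant real bilinear form is $c\langle\cdot,\cdot\rangle$ for some $c$. *If the form is integer-valued on pairs of cycles, then $c$ is an integer.* Indeed, an end of a longest path has at least three neighbours on that path, so $\Gamma$ has a cycle with a chord. This gives two cycles sharing exactly one edge, and their inner product is $\pm1$.

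**Step 2: Every non-geodesic arc contains a live $(r+1)$-arc.** Take a minimal non-geodesic subarc $x_0,\dots,x_j$, and put $h=d(x_0,x_j)$. Then $j\ge2$ and $\max(1,j-2)\le h\le j-1$.

For $0<i<j$ we have $d(x_0,x_i)+d(x_i,x_j)=j>h$. A geodesic from $x_j$ to $x_0$ therefore avoids the interior of the subarc, and closes it to a cycle $C_0$ of length $j+h$.

Let $\mathcal R$ be the set of pairs of directed edges $(aa',\,b'b)$ with

$$d(a',b')=j-2,\qquad d(a,b')=d(a',b)=j-1,\qquad d(a,b)=h.$$

The two underlying edges are distinct, since $a\notin\{b,b'\}$. Define the invariant form

$$B(z,z')=\sum_{(aa',\,b'b)\in\mathcal R}z(aa')\,z'(b'b).$$

Suppose a cycle $C$ contains both edges of such a pair. If they point the same way around $C$, the two remaining segments join $a'$ to $b'$ and $b$ to $a$. Hence

$$|C|\ge2+(j-2)+h=j+h.\tag{1}$$

Otherwise the segments join $a'$ to $b$ and $b'$ to $a$, and

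$$|C|\ge2j>j+h.\tag{2}$$

Thus $B(C,C)=0$ whenever $|C|<j+h$. Also $B(C_0,C_0)>0$, because no term is negative by (2) and the pair $(x_0x_1,x_{j-1}x_j)$ contributes $1$.

By Step 1, $B$ is positive definite, so $j+h=g$. As $h\in\{j-2,j-1\}$, we get $j=r+1$, and the subarc is live.

In particular, *some $r$-arc is saturated*. Otherwise we could grow arbitrarily long arcs with no live $(r+1)$-subarc. These would be geodesics in a finite graph.

**Step 3: There are at most two orbits of live $(r+1)$-arcs.** Such an arc $p$ lies on a unique girth cycle, since the rest of the cycle has length $g-r-1<g/2$.

Its first and last edges $p^-,p^+$ form a pair in $\mathcal R$, with $j=r+1$ and $h=g-r-1$. If a girth cycle contains both, then (2) is impossible and equality holds in (1). The segment between them has length $r-1$, so it is the middle of $p$. Hence $p$ lies on that cycle.

For an orbit $O$ of live $(r+1)$-arcs, put

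$$B_O(z,z')=\sum_{p\in O}z(p^-)\,z'(p^+).$$

For every girth cycle $C$, the value $B_O(C,C)$ counts the arcs of $O$ on $C$, in either direction. By Step 1 it equals $c_Og$, where $c_O$ is a positive integer independent of $C$. There are $2g$ arcs of length $r+1$ on $C$, so

$$\sum_Oc_O=2.$$

Thus there are at most two orbits. Each meets every girth cycle, so $G$ is transitive on girth cycles.

The dihedral group of $C$ acts regularly on these $2g$ arcs. An automorphism taking one of them to another preserves $C$. The stabilizer of $C$ therefore induces a subgroup of index at most two in the dihedral group. According to whether this subgroup contains the one-step rotation, one of the following holds:

- **(I)** Every girth cycle is rotated one step by some element of $G$.
- **(II)** $g=2r$, and two orbits $O_1,O_2$ alternate along every oriented girth cycle.

**Step 4: Case (I).** Here $G$ is transitive on live $r$-arcs up to reversal. They all lie on the same number of girth cycles, and so have the same number of live extensions. Their end vertices form one orbit and have equal degrees. Since one live $r$-arc is saturated, all are.

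Successors of live $(r+1)$-arcs are therefore live. By (A1), all $(r+1)$-arcs are live, so the diameter is $r$. Any $r$-arc is carried to any of its successors by a rotation of a girth cycle. By (A1), $G$ is transitive on $r$-arcs.

If $g$ is odd, $\Gamma$ is a Moore geometry of diameter $r$ with its edges as lines.

If $g$ is even, $\Gamma$ is bipartite. To see this, suppose both ends of an edge are at distance $i$ from some vertex. For $i<r$ we obtain an odd cycle shorter than $g$. For $i=r$ we obtain an $(r+1)$-arc with ends at distance $r$, whereas a live one has ends at distance $r-1$. So $\Gamma$ is a generalized $r$-gon.

**Step 5: Case (II).** Now $r\ge2$. For $j\in\{r-1,r\}$, let $O_i^j$ be the orbit consisting of the terminal $j$-subarcs of members of $O_i$. Every live $j$-arc lies in $O_1^j\cup O_2^j$, and these two orbits may coincide. Deleting the first vertex maps $O_i^r$ onto $O_i^{r-1}$. Deleting the last vertex maps it onto $O_{3-i}^{r-1}$.

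Choose the labels so that the arcs in $O_1^r$ are saturated. Every live $(r+1)$-arc contains a member of $O_1^r$, so Step 2 gives:

$$\text{every sufficiently long arc contains a member of }O_1^r.\tag{3}$$

We first show that all $r$-arcs are live. The arcs in $O_1^{r-1}$ are saturated, being terminal subarcs of saturated arcs. Suppose those in $O_2^{r-1}$ are not. Grow an arc, and whenever its terminal $(r-1)$-subarc lies in $O_2^{r-1}$, choose a non-live extension of that subarc. The result avoids $O_1^r$, contradicting (3). Thus all live $(r-1)$-arcs are saturated. By (A1), all $(r-1)$-arcs are live, and hence so are all $r$-arcs.

If $O_1^r=O_2^r$, then $G$ is transitive on $r$-arcs and all $(r+1)$-arcs are live. As in Step 4, $\Gamma$ is a generalized $r$-gon.

Suppose instead that $O_1^r\ne O_2^r$. Then $O_1^{r-1}\ne O_2^{r-1}$. Otherwise every $(r-1)$-arc would have an extension in $O_2^r$, again contradicting (3). So the $(r-1)$-arcs carry invariant labels $1,2$ that change on passing to a successor.

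For $j\ge1$, two $j$-arcs with the same terminal $(j-1)$-subarc have a common successor. For $j=1$ this uses minimum degree three. An alternating labelling of $j$-arcs therefore descends to an alternating labelling of $(j-1)$-arcs. Repeating, we obtain an invariant bipartition $V_1,V_2$ of $\Gamma$. The orbit $O_i^r$ consists of all $r$-arcs ending in $V_i$, and $O_i$ consists of all live $(r+1)$-arcs ending there. In particular, $G$ is transitive on each side.

Call the vertices at which the arcs of $O_1^r$ start *points*. They form one side. All $r$-arcs from a point are saturated, so every vertex is within distance $r$ of every point.

If $r$ is even, parity puts each non-point within distance $r-1$ of each point. Then $\Gamma$ has diameter $r$ and is a generalized $r$-gon. If $r$ is odd, any two points are within distance $r-1$. Then $\Gamma$ is the Levi graph of a Moore geometry of diameter $(r-1)/2$.

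**Step 6: Identification.** Transitivity on the $r$-arcs starting in a given vertex orbit implies the same for shorter arcs. There are three outcomes.

*Odd girth.* If $r=1$, the graph is complete. Otherwise (A2) and (A3) leave the Petersen and Hoffman–Singleton graphs.

*A generalized $r$-gon.* It is thick, and $G$ is transitive on the $r$-arcs starting in each side. It is complete bipartite if $r=2$, and Moufang by (A5) otherwise.

*The Levi graph of a Moore geometry from Step 5.* Its lines have at least three points, so (A2) and (A3) force $r=3$. The live 4-arcs starting at a point correspond to ordered non-collinear triples and form one orbit. Thus (A4) applies. The unital has a cycle space of dimension $1040-273+1=768$, which cannot be irreducible because $768^2>249600$. Only projective and affine spaces remain. ∎

### B.3 Proof of Theorem 3.3 and of Sufficiency in Theorem 3.2

**Necessity in Theorem 3.3.** Let $T$ be lossless, with Levi graph $\Lambda$. By Lemma 3.1, its complex cycle space is irreducible, and the edges lying on cycles form one orbit.

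Suppose $\Lambda$ has a bridge. After all bridges are deleted, some component $K$ meets exactly one of them, at a vertex $v$. Since degrees in $\Lambda$ are at least two, $K$ contains a cycle. An automorphism taking one edge of $K$ to another preserves $K$ and fixes $v$. Then every edge of $K$ contains $v$, which is impossible.

Hence $\mathrm{Aut}(T)$ is transitive on entries, and degrees are constant on each side. If both degrees are two, $\Lambda$ is a cycle. If both are at least three, Theorem 3.2 gives the full and point-line patterns in the table, together with $\mathrm{AG}(d,q)$ for $d\geq3$. We exclude the latter below.

Otherwise, up to transposition, $T$ is the node-edge pattern of a vertex-transitive loopless multigraph $\Gamma$ of degree at least three. The cycle spaces of $\Gamma$ and $\Lambda$ are equivariantly isomorphic. If $\Gamma$ has parallel edges, its cycles of length two span a non-zero invariant subspace, and hence the whole cycle space. The underlying simple graph is then a vertex-transitive tree, so $T$ is a full matrix with two rows. If $\Gamma$ is simple, it is a vertex-transitive graph from Theorem 3.2, and these are all in the table.

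**Counting operators.** Now take a pattern from the table, or an affine space, and let $\Lambda$ have girth $2n$. The products $P^2$ and $Q^2$ are multiples of $P$ and $Q$, and products involving $J$ are multiples of $J$. So $\mathcal A_L$ is spanned by $J$ and the alternating products of $P-I$ and $Q-I$ with at most $L$ factors. In particular,

$$\dim\mathcal A_L\le2L+2.\tag{4}$$

The $(e,f)$ entry of an alternating product with $\ell$ factors counts the $(\ell+1)$-arcs of $\Lambda$ that start in a prescribed side, with first edge $e$ and last edge $f$. These correspond to non-backtracking routes of length $\ell$ between the midpoints of $e$ and $f$. Two distinct routes of lengths $\ell,\ell'$ yield a cycle of length at most $\ell+\ell'$.

The $2n-1$ products with $\ell\le n-1$, including $I$, are therefore $0/1$ matrices with disjoint non-empty supports. These supports also avoid those of the products with $\ell=n$. Call the pairs in these $2n-1$ classes *near*. A pair is near exactly when some end of $e$ is within distance $n-2$ of some end of $f$.

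Recall that the indicators of the orbits on $T\times T$ form a basis of $\mathcal E$.

**Generalized polygons.** For full matrices, cycles and Moufang polygons, $\Lambda$ is a generalized $n$-gon, and $\mathrm{Aut}(T)$ is transitive on the $(n+1)$-arcs from each side.

The same holds, with $n=2r$, for the node-edge patterns of $K_{N,N}$ (where $r=2$) and of self-dual Moufang $r$-gons. These graphs are $(r+1)$-arc-transitive. Their $(r+1)$-arcs correspond to the $(2r+1)$-arcs of $\Lambda$ starting at a node, and the other $(2r+1)$-arcs are the reversals of these.

In all these cases each near class is an orbit. In a non-near pair, each end of $e$ is at distance $n-1$ from an end of $f$. The pair is thus joined by an $(n+1)$-arc starting at a row, so the non-near pairs form one more orbit. Its indicator is $J$ minus the others. Hence $\mathcal E=\mathcal A_{n-1}$ has dimension $2n$, and (4) shows that the depth is $n-1$.

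**Moore geometries.** The remaining patterns are Moore geometries with $n\in\{3,5\}$. For a non-near pair of entries $(p,\ell),(p',\ell')$, the distance between the lines $\ell,\ell'$ in $\Lambda$ is $n-1$ or $n+1$. Call the pair *linked* or *remote*, respectively.

The indicator of the linked pairs is the product of $n$ factors that counts arcs $p,\ell,\dots,\ell',p'$, since paths of length $n-1$ are unique. The remote indicator is $J$ minus the other indicators. All $2n+1$ indicators thus lie in $\mathcal A_n$.

Each near class and the linked class is an orbit. For $n=3$ this follows from transitivity on ordered non-collinear triples. For $n=5$ it follows from 3-arc-transitivity of the graph. If the remote pairs also form an orbit, then $\mathcal E=\mathcal A_n$ has dimension $2n+1$, and (4) gives depth $n$. We check this last condition case by case.

- For $n=3$, remote pairs are disjoint lines with one marked point on each. They form one orbit in $K_N$, in $\mathrm{PG}(d,q)$ with $d\ge3$, and in $\mathrm{AG}(2,q)$. This follows from transitivity on ordered quadruples, independent quadruples and affine frames, respectively.

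- In the Petersen graph, label vertices by 2-subsets of $[5]$. The directed edges remote from $(12,34)$ are $(13,24)$, $(23,14)$, $(14,23)$ and $(24,13)$. The group generated by $(1\,2)$ and $(3\,4)$ is transitive on them.

- In the Hoffman–Singleton graph, a remote pair consists of disjoint directed edges $xy,x'y'$ with no edge between them. Let $w$ be the common neighbour of $x$ and $x'$. The triples $(x,y,x')$ correspond to 3-arcs $y,x,w,x'$, so they form one orbit, with stabilizer of order $7!/(7\cdot36)=20$. Taking the common neighbour with $x$ matches the five choices of $y'$ with the five neighbours of $x$ other than $y,w$. By (A3), an element of order five in the stabilizer permutes these cyclically.

**Affine spaces.** In $\mathrm{AG}(d,q)$ with $d,q\ge3$, the automorphism group is $\mathrm{A\Gamma L}(d,q)$. The remote pairs split into two orbits, parallel and skew, so $\dim\mathcal E=8$.

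Fix $e=(p,\ell)$, and take a function of $f=(p',\ell')$ that is constant on the seven classes. Pooling within lines multiplies its value at every remote $f$ by $q$. Pooling at points gives a function that is constant for $p'\notin\ell$, since the stabilizer of $e$ is transitive on such points. Both results are again constant on the seven classes. Hence $\dim\mathcal A=7$, and the pattern is not lossless. This completes Theorem 3.3.

The indicator of the parallel orbit depends only on the two lines, so it annihilates $Z$. Thus $\mathcal E$ still acts on $Z$ by scalars. Lemma 3.1 now gives irreducibility for affine spaces as well as for every lossless pattern, which covers all graphs in Theorem 3.2. ∎

### B.4 Proof of Proposition 4.1

We have $P_{\{d\}}=I+s_d$, where $s_d$ is the involution that changes the $d$-th face of a flag. The graph on flags defined by these involutions is connected and bipartite, because the boundary of the polytope is a sphere. So $Z$ is spanned by a function with values $\pm1$. If the pattern is lossless, Lemma 3.1 gives flag-transitivity.

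Conversely, flag-transitivity gives $\dim\mathcal E\le|T|$. The involutions $s_d\in\mathcal A$ generate a transitive group, so applying $\mathcal A$ to the indicator of one flag yields all of $\mathbb R^T$. Hence $\dim\mathcal A\ge|T|$. ∎

### B.5 Proof of Theorem 4.2

**Necessity.** Partition $[N]$ by signature, with the $N-m\ge2$ unused nodes forming one class. Let $\mu$ list the class sizes, so that $\mathbb R^T\cong M^\mu$.

The operator $P_S$ factors equivariantly through $M^{\mu(S)}$, where $\mu(S)$ is obtained by merging classes whose signatures agree outside $S$. If no classes merge, then $P_S=I$. By (A6), $P_S$ annihilates the $\lambda$-isotypic component unless $\lambda$ dominates $\mu(S)$.

In particular, $Z$ contains the $\mu$-component. By Lemma 3.1 with $G=S_N$, it suffices to show that failure of any condition puts a non-zero vector from another component in $Z$.

Suppose condition 1 fails. Then $\mu$ has two parts $a\ge b\ge2$. Replacing them by $a+1,b-1$ gives a different partition that dominates $\mu$ and has equally many parts. Its component lies in $Z$.

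We may now assume $\mu=(N-m,1^m)$, and identify $T$ with the $m$-tuples of distinct nodes. The group $S_m$ permutes positions. If $S$ merges only $i,j\in[m]$, then $P_S=I+(i\,j)$.

Suppose condition 2 fails, so that the exchangeable transpositions generate an intransitive subgroup $Y\le S_m$. Take $\lambda=(N-m,2,1^{m-2})$. The only operators $P_S\ne I$ that can be non-zero on its component are $I+(i\,j)$ with $\{i,j\}\subseteq[m]$ exchangeable. By (A6), its multiplicity space is $S^{(2,1^{m-2})}$, the standard representation of $S_m$ twisted by the sign. Since $Y$ is intransitive, it acts by the sign on some non-zero vector of this space. The corresponding copy of $S^\lambda$ lies in $Z$.

Suppose condition 3 fails, and take $\lambda=(N-m+1,1^{m-1})$. It has $m$ parts, so again only operators $I+(i\,j)$ with $i,j\in[m]$ need be considered. Its multiplicity space is induced from the sign representation of $S_{m-1}$, and so contains the sign representation of $S_m$. This gives a copy of $S^\lambda$ in $Z$.

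**Sufficiency.** Conditions 1 and 2 put all position permutations in $\mathcal A$. By condition 3 and conjugation, $\mathcal A$ also contains, for each $i$, the operator $F_i$ that sums over replacements of the $i$-th node by a node outside the tuple.

The $S_N$-orbit of a pair of tuples is determined by the coincidences between their entries. We show by induction on $k$ that $\mathcal A$ contains every orbit indicator with $m-k$ coincidences. For $k=0$ these are the position permutations.

The product $F_1\cdots F_k$ is supported on pairs that agree in positions $k+1,\dots,m$. It has a positive coefficient on the orbit with no further coincidences. Every other orbit in its support has more coincidences, and can be subtracted by induction. This isolates one orbit indicator with $m-k$ coincidences. Multiplying it on both sides by position permutations gives all the others. ∎
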